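# Almost simultaneous diagonalizability of quadratic forms beyond triples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of quadratic forms is almost simultaneously diagonalizable via congruence (ASDC) if arbitrarily small perturbations give its members a common diagonalizing basis. Wang and Jiang proved that a triple $\{A,B,C\}$ with $A$ invertible is ASDC exactly when $A^{-1}B$ and $A^{-1}C$ commute and have real eigenvalues. They also showed that this criterion fails for seven matrices. We prove that the criterion holds for *any number* of real symmetric matrices of *any size* when $A$ has at most two negative eigenvalues, and that two is optimal. For quadruples, three negative eigenvalues are allowed. We characterize all nonsingular ASDC sets in dimension at most six, and show that without a restriction on $A$ the criterion already fails for four matrices. For Hermitian matrices, we decide its validity for every number of matrices and every inertia of $A$.

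## 1 Introduction

This paper studies when four or more quadratic forms can be diagonalized together after a small perturbation.

Write $\mathbb S^n$ for the real symmetric $n\times n$ matrices. A finite subset of $\mathbb S^n$ is *simultaneously diagonalizable via congruence* (SDC) if one change of basis makes all of its forms diagonal. It is *almost SDC* (ASDC) if it is a limit of SDC sets. Both properties depend only on the span. We consider *nonsingular* sets, whose span contains an invertible matrix $A$, and write them as
$$\mathcal A=\{A,A_1,\dots,A_k\},\qquad m=k+1.$$
By continuity, every such ASDC set satisfies the following condition:
$$A^{-1}A_1,\dots,A^{-1}A_k\ \text{ commute and have real eigenvalues.}\tag{C}$$

Wang and Jiang [15] proved that (C) is sufficient when $m\le3$ or when $A$ is definite. They gave a counterexample with $m=7$. We extend their characterization in terms of the *index* $\nu(A)=\min(p,q)$, where $(p,q)$ is the inertia of $A$.

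### 1.1 Motivation

If the forms in a quadratically constrained quadratic program (QCQP) are ASDC, then an arbitrarily close program can be written with diagonal matrices. Its semidefinite relaxation then reduces to a second-order cone program; see [15]. The characterization for triples covers an objective and two quadratic constraints. A hypothesis on the index allows any number of constraints, and it concerns only one matrix in the span. For example, the Lorentz form $x_1^2+\dots+x_{n-1}^2-x_n^2$ has index one.

### 1.2 Main contributions and outline

- Section 2 reduces the problem to separating the eigenvalues of commuting nilpotent operators.
- Section 3 shows that **(C) characterizes the ASDC property for all $m$ and $n$ when $\nu(A)\le2$** (Theorem 1). The theorem also covers index three outside one degenerate configuration, and arbitrary index under a bound on the number of Jordan blocks.
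- Section 4 shows that (C) characterizes ASDC quadruples when $\nu(A)\le3$ (Theorem 2).
- Section 5 characterizes all nonsingular ASDC sets with $n\le6$ (Theorem 3). One further condition appears at $n=6$. It yields a sextuple of index three that satisfies (C) and every polynomial identity of SDC sextuples, but is not ASDC.
- Section 6 shows that **(C) is insufficient for every $m\ge4$** (Theorem 4), closing the gap $4\le m\le6$ in [15]. For quadruples, the failure can survive the addition of $n/32-2$ variables.
- Appendix A shows that, for Hermitian matrices, (C) is sufficient for a given $m$ and inertia **if and only if $m\le3$ or the index is at most one** (Theorem 5).

In the real case, the thresholds $m\le3$, $\nu\le2$ and $n\le5$ are therefore all sharp, and every inertia is settled when $m\notin\{4,5\}$. For $m\in\{4,5\}$ we do not determine the smallest index at which (C) becomes insufficient; see Remark 2.

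### 1.3 Related work

*The ASDC property.* The closest work is [15], whose theorem on triples we use. Ding, Li and Zhang [4] compare ASDC with other weak forms of simultaneous diagonalizability. Our induction follows the scheme of Motzkin and Taussky [12], as does [15]. The new ingredients are the perturbations that drive it.

*Complex commuting matrices.* Jelisiejew and Šivic [6] classify the components of commuting varieties in small sizes. The complex symmetric setting appears in work of Koiran [7], Le Barbier Grünewald [11] and Pattanayak [14]. Complex approximability does not imply the ASDC property, even for real spectra (Remark 1). Our Jordan block condition is modeled on the theorem of Neubauer and Sethuraman [13] for complex triples. Section 6 adapts the dimension count of Guralnick [5], and we claim no novelty for its complex analogue.

*Other sources of ideas.* Lemma 9 is a real form of the flag condition for tensors of minimal border rank [10]. Lemma 4 is a version of a known fact about biquadratic forms and $2\times N$ quantum states [2, 8]. Lemma 5 is inspired by the subtraction of product vectors in [8] and by the splitting of squares from Gorenstein algebras in [3].

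### 1.4 Notation

A *quadratic space* $V$ is a finite-dimensional real vector space with a nondegenerate symmetric bilinear form $\langle\cdot,\cdot\rangle$. Orthogonality and self-adjointness refer to this form. A vector $v$ is *isotropic* if $\langle v,v\rangle=0$. A subspace is *totally isotropic* if all its vectors are isotropic. The largest dimension of such a subspace is the index $\nu(V)$. For $u,v\in V$, define operators
$$(u\otimes v)x=\langle v,x\rangle u,\qquad u\circ v=u\otimes v+v\otimes u .$$
Polynomials in operators have real coefficients.

## 2 Preliminaries

Give $\mathbb R^n$ the form $x^\top Ay$. The operators $X_i=A^{-1}A_i$ are then self-adjoint.

Call a tuple $X=(X_1,\dots,X_k)$ of self-adjoint operators *admissible* if its entries commute and have real eigenvalues. Its *root spaces* are its joint generalized eigenspaces. They are nondegenerate, and $V$ is their orthogonal direct sum.

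**Definition 1.** A tuple is *approximable* if it is a limit of tuples that have a common orthogonal eigenbasis. It is *splittable* if it is a limit of admissible tuples that have at least two root spaces.

**Lemma 1.** (i) The set $\mathcal A$ is ASDC if and only if $X$ is approximable.

(ii) An admissible tuple is approximable if and only if its restriction to each root space is approximable.

*Proof.* (i) Sufficiency is clear. Conversely, let $(\tilde A,\tilde A_1,\dots,\tilde A_k)$ be SDC and close to $\mathcal A$. Define $P=(A^{-1}\tilde A)^{-1/2}$ by the power series about $I$. Then $P^\top A=AP$, so $P^\top\tilde AP=A$. As $P$ is close to $I$, congruence by $P$ gives an SDC approximation that leaves $A$ fixed.

(ii) Sufficiency follows by taking direct sums. Conversely, let $X^{(j)}\to X$, where each $X^{(j)}$ has a common orthogonal eigenbasis. A root space $E$ is a generalized eigenspace of some linear combination of the $X_i$. Let $\Pi_j$ be the spectral projection of the same combination of the $X_i^{(j)}$ for the nearby eigenvalues.

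The $\Pi_j$ converge to the orthogonal projection onto $E$. For large $j$, the map $\Pi_j$ sends $E$ isomorphically onto the span of part of the eigenbasis. The forms $\langle\Pi_jx,\Pi_jy\rangle$ and $\langle X_i^{(j)}\Pi_jx,\Pi_jy\rangle$ on $E$ are therefore SDC. Let $j\to\infty$ and apply (i). ∎

In this language, the characterization for triples reads as follows.

**Proposition 1** ([15, Theorem 3]). *Every admissible pair of operators is approximable.*

The next lemma lets us change generators, adjoin operators and pass to limits. We use it without further mention.

**Lemma 2.** The approximable tuples form a closed set, as do the splittable tuples. If each $X_i$ is a polynomial in a tuple $Y$ with either property, then $X$ has that property. If $\dim V\ge2$, approximable tuples are splittable.

*Proof.* Closedness and the polynomial statement for approximable tuples are immediate. Suppose $X=f(Y)$ and $Y^{(j)}\to Y$, where $Y^{(j)}$ is admissible with at least two root spaces. Then $f(Y^{(j)})$ is admissible. If it has only one root space, add to its first entry $1/j$ times the projection onto a root space of $Y^{(j)}$. This shows that $X$ is splittable. For the last statement, perturb one diagonal entry of each approximating tuple. ∎

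**Lemma 3.** Let $\mathcal P$ be a property of admissible tuples that passes to root spaces and is open among the admissible tuples on a given space. Suppose every tuple with property $\mathcal P$ and a single root space, of dimension at least two, is splittable. Then every tuple with property $\mathcal P$ is approximable.

*Proof.* Induct on $\dim V$, the case of dimension one being trivial. Tuples with several root spaces are approximable by induction and Lemma 1. A tuple with one root space is a limit of admissible tuples with several root spaces, and these eventually have property $\mathcal P$. ∎

We also need a fact about Euclidean space.

**Lemma 4.** Let $U,U'\in\mathbb R^{b\times r}$ with $U^\top U'$ symmetric. There is an orthonormal basis $w_1,\dots,w_b$ of $\mathbb R^b$ such that $U^\top w_s$ and $U'^\top w_s$ are linearly dependent for each $s$.

*Proof.* The standard symplectic form on $\mathbb R^{2b}$ vanishes on the column space of $\binom{U}{U'}$. Extend this space to a Lagrangian subspace, with an orthonormal basis given by the columns of $\binom FG$. Then $R=F+\mathrm iG$ is unitary.

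Since $RR^\top$ is symmetric and unitary, its real and imaginary parts are commuting real symmetric matrices. Hence it has a real orthonormal eigenbasis. If $w$ is real and $RR^\top w=e^{2\mathrm i\theta}w$, then $R^\top w=e^{2\mathrm i\theta}\overline{R^\top w}$. Thus $e^{-\mathrm i\theta}R^\top w$ is real, that is, $\cos\theta\,G^\top w=\sin\theta\,F^\top w$. The same relation holds for $U'^\top w$ and $U^\top w$. ∎

## 3 The ASDC property of sets of small index

### 3.1 Two ways to separate eigenvalues

We start with an example of the basic perturbation.

**Example 1.** Let $e\neq0$ be isotropic, and let $w_1,\dots,w_k$ be orthonormal and orthogonal to $e$. The operators $X_i=w_i\circ e$ are nilpotent, and $X_iX_j=0$ for $i\ne j$. Adding $\epsilon\,w_1\otimes w_1$ to $X_1$ preserves the relations $X_iX_j=0$ and creates the eigenvalue $\epsilon$.

**Lemma 5.** Let $X$ be admissible and nilpotent, with $\dim V\ge2$. Let $w$ be non-isotropic, and let $e\perp w$ be isotropic, possibly zero. If $X_ie=0$ and $X_iw\in\mathbb Re$ for all $i$, then $X$ is splittable.

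*Proof.* Normalize $\langle w,w\rangle=\sigma=\pm1$, and write $X_iw=\lambda_ie$. The operator $Y=\sigma\,w\circ e$ satisfies $Yw=e$, $Ye=0$ and $Y^3=0$.

Each $X_i'=X_i-\lambda_iY$ is self-adjoint and kills $w$ and $e$. Its products with $Y$ and with $w\otimes w$ therefore vanish, in either order. It follows that the $X_i'$ commute and are nilpotent, and that they commute with $Y+\epsilon\,w\otimes w$.

This last operator has range in $\operatorname{span}(w,e)$. It sends $w$ to $\epsilon\sigma w+e$ and kills $e$, so its eigenvalues are $0$ and $\epsilon\sigma$. Hence $(X_1',\dots,X_k',Y)$ is splittable, and so is $X$. ∎

**Lemma 6.** Let $X$ be admissible, with $\dim V\ge2$. Suppose $X$ commutes with a nilpotent self-adjoint operator $T$ such that $\dim\ker T\le2$. Then $X$ is splittable.

*Proof.* If $T$ has one Jordan block, each $X_i$ is a polynomial in $T$, and Proposition 1 applies. Otherwise let the block sizes be $j\ge l$. The canonical form for symmetric pairs [9] identifies $V$ with $\mathbb R[t]/(t^j)\oplus\mathbb R[t]/(t^l)$, so that $T$ is multiplication by $t$ and
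$$\langle(f,g),(f',g')\rangle=\sigma_1[t^{j-1}]ff'+\sigma_2[t^{l-1}]gg',\qquad\sigma_1,\sigma_2\in\{\pm1\}.$$
Here $[t^r]$ extracts a coefficient.

Put $\Lambda=\mathbb R[t]/(t^l)$. The self-adjoint operators commuting with $T$ are exactly the operators $\varphi(T)+Z(v)$, where $\varphi$ is a polynomial and
$$Z(v)=\begin{pmatrix}0&\sigma_1\sigma_2t^{j-l}\beta\\ \beta&\delta\end{pmatrix},\qquad v=(\beta,\delta)\in\Lambda^2 .$$
The map $Z$ is $\mathbb R[t]$-linear. Multiplying out shows that $Z(v)$ and $Z(v')$ commute if and only if $\det(v,v')=0$ in $\Lambda$.

By the Smith normal form, the vectors attached to $X_1,\dots,X_k$ generate a submodule $\Lambda t^av+\Lambda t^{a'}v'$. Here $v,v'$ is a basis of $\Lambda^2$ and $0\le a\le a'\le l$. Commutativity gives $a+a'\ge l$. The algebra generated by $T$ and $X$ is also generated by
$$T,\qquad Z(t^av),\qquad Z(t^{a'}v').$$
If $a=0$, the third operator vanishes and Proposition 1 applies.

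Suppose $a\ge1$. An operator commuting with $T$ has the same set of eigenvalues on $V$ as on $V/TV$, since each $T^rV/T^{r+1}V$ is a quotient of $V/TV$. Thus the eigenvalues of $Z(y)$ depend only on $y(0)\in\mathbb R^2$.

The values $y(0)$ that give two distinct real eigenvalues form an open set. This set contains $(0,1)$ and is invariant under nonzero scaling, so it contains $v'(0)+\lambda v(0)$ for some real $\lambda$. Replace $v'$ by $v'+\lambda v$, which leaves the submodule unchanged. For $\epsilon\ne0$, the operators
$$T,\qquad Z(t^av+\epsilon v'),\qquad Z(t^{a'}v')$$
commute. The first and third are nilpotent, and the second has exactly two eigenvalues, both real. Letting $\epsilon\to0$ proves the lemma. ∎

### 3.2 The characterization

The proof of the main theorem uses the structure of nilpotent tuples in index one.

**Lemma 7.** Let $T_1,\dots,T_k$ be commuting nilpotent self-adjoint operators, not all zero, on a quadratic space $W$ with $\nu(W)\le1$. Then there are an isotropic $g\ne0$ and vectors $z_i\perp g$ such that $T_i=g\circ z_i$. Moreover, the form on $g^\perp/\mathbb Rg$ is definite.

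*Proof.* Take $g\ne0$ in the range of a nonzero product of the $T_i$ of maximal length. Then $g$ is killed by every $T_i$ and lies in the range of one of them, so it is isotropic. The space $g^\perp/\mathbb Rg$ has index zero, so the nilpotent self-adjoint operators induced on it vanish. Hence the form $\langle T_ix,y\rangle$ vanishes on the hyperplane $g^\perp$, which means that $T_i=g\circ z_i$ for some $z_i$. Finally, $T_ig=0$ gives $z_i\perp g$. ∎

**Theorem 1.** *Let $\mathcal A=\{A,A_1,\dots,A_k\}\subseteq\mathbb S^n$ with $A$ invertible. If $\nu(A)\le2$, then $\mathcal A$ is ASDC if and only if (C) holds.*

*More generally, for $A$ of any index, $\mathcal A$ is ASDC if (C) holds and each root space $E$ of $X$ satisfies one of the following:*

- *(a) $\nu(E)\le3$, and $E$ contains no three-dimensional totally isotropic subspace on which every $X_i$ is scalar;*
- *(b) some polynomial in $X$ has at most two Jordan blocks on $E$.*

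*Proof.* If $\nu(A)\le2$, every root space satisfies (a). So it suffices to prove the second statement, and by Lemma 1 we may treat each root space separately.

We apply Lemma 3 to two properties. The first is (a), imposed on the whole space. The second is that some polynomial in $X$ has only eigenspaces of dimension at most two. Both pass to root spaces, and both are open by compactness of the Grassmannian of three-dimensional subspaces.

After subtracting scalars, we must show that a nilpotent tuple with either property is splittable when $\dim V\ge2$. For the second property this is Lemma 6, so assume the first.

Let $K=\bigcap_i\ker X_i$, which is nonzero. If $K$ contains a non-isotropic vector, apply Lemma 5 with $e=0$. Otherwise $K$ is totally isotropic, and (a) gives $\dim K\le2$. There are three cases.

**Case 1: $\dim K=1$.** Let $R=\mathbb R[X]$, and let $\mathfrak m$ be the ideal generated by the $X_i$. Since $(\mathfrak mV)^\perp=K$, the quotient $V/\mathfrak mV$ has dimension one. By Nakayama's lemma $V$ is cyclic, so $V\cong R$ as an $R$-module.

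Put $h=\dim\mathfrak m/\mathfrak m^2$. If $h\le2$, then $R$ has two generators and Proposition 1 applies. Suppose $h\ge3$. Then $\mathfrak mV\not\subseteq K$, so $\mathfrak m^2V\ne0$. Every nonzero invariant subspace meets $K$ nontrivially, so $K\subseteq\mathfrak m^2V$.

The space $(\mathfrak m^2V)^\perp$ has dimension $h+1>\nu(V)$, and hence contains a non-isotropic vector $w$. This vector is orthogonal to $K$, and $X_iw\in(\mathfrak mV)^\perp=K$. Lemma 5 applies.

For the remaining cases, let $e_1,e_2$ be a basis of $K$. Choose $f_1,f_2$ spanning a totally isotropic plane, with $\langle e_r,f_s\rangle=\delta_{rs}$. Let $W$ be the orthogonal complement of these four vectors, so that $\nu(W)\le1$. Since $X_i$ kills $K$, we can write
$$X_i=T_i+u_i\circ e_1+v_i\circ e_2+C_i .\tag{1}$$
Here $T_i$ is a nilpotent self-adjoint operator on $W$, extended by zero, the vectors $u_i,v_i$ lie in $W$, and $C_i$ is a linear combination of the $e_r\circ e_s$. Any operators of the form (1) are nilpotent. They commute if and only if, for all $i,j$,
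$$T_iT_j=T_jT_i,\qquad T_iu_j=T_ju_i,\qquad T_iv_j=T_jv_i,\qquad\langle u_i,v_j\rangle=\langle u_j,v_i\rangle.\tag{2}$$

**Case 2: $\dim K=2$ and all $T_i=0$.** If $W=0$, apply Lemma 6 with $T=e_1\otimes e_1+e_2\otimes e_2$.

Suppose $W\ne0$. By (2), the pairs $(u_i,v_i)$ lie in a Lagrangian subspace of $W\oplus W$ for the symplectic form $\langle u,v'\rangle-\langle u',v\rangle$. The Lagrangian subspaces transverse to $0\oplus W$ are dense, and they are the graphs of self-adjoint operators on $W$. Among these operators, those with simple complex eigenvalues are dense. As splittability is a closed condition, we may assume that $v_i=Su_i$, where $S$ is self-adjoint with simple eigenvalues.

Suppose $S$ has a real eigenvalue $\lambda$, with eigenvector $w$. Then $\mathbb Rw$ is a generalized eigenspace, so $w$ is non-isotropic. Since $X_iw=\langle u_i,w\rangle(e_1+\lambda e_2)$, Lemma 5 applies.

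Suppose instead that $S$ has no real eigenvalue. Its eigenvectors for eigenvalues in the upper half-plane span a half-dimensional subspace of the complexification of $W$. The Hermitian extension of the form vanishes on this subspace, so $\nu(W)\le1$ forces $\dim W=2$. For $u\ne0$ in $W$, the vectors $u,Su,e_1,e_2$ are independent. Hence $T=u\circ e_1+(Su)\circ e_2$ has rank four on the six-dimensional space $V$. It commutes with $X$ by (2), and Lemma 6 applies.

**Case 3: $\dim K=2$ and some $T_i\ne0$.** Write $T_i=g\circ z_i$ as in Lemma 7. Then
$$X_ig=\langle u_i,g\rangle e_1+\langle v_i,g\rangle e_2,$$
and these vectors are not all zero because $g\notin K$. After changing the basis of $K$ and taking linear combinations of the $X_i$, we may assume
$$\langle u_1,g\rangle=1,\qquad\langle v_1,g\rangle=0,\qquad\langle u_i,g\rangle=0\quad(i\ge2).$$

Let $i\ge2$. The relation $T_1u_i=T_iu_1$ reads $\langle z_1,u_i\rangle g=\langle z_i,u_1\rangle g+z_i$. Thus $z_i\in\mathbb Rg$ and
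$$T_i=\langle z_1,u_i\rangle\,g\otimes g .$$
In particular $z_1\ne0$, since otherwise all the $T_j$ would vanish. Next, $T_1v_i=T_iv_1=0$. Within $W$ we have $\ker T_1=\{g,z_1\}^\perp$, so $v_i\perp g$ and $X_ig=0$.

Put $W_1=\ker T_1\cap u_1^\perp\subseteq W$. Then $\ker T_1=W_1\oplus\mathbb Rg$. The space $W_1$ embeds isometrically in the definite space of Lemma 7, so it is definite.

*Suppose $W_1=0$.* We claim that $X_1+\tau\,e_2\otimes e_2$ has kernel $K$ for all but at most one real $\tau$. Let $c_1f_1+c_2f_2+w$ lie in the kernel, with $w\in W$. The $W$-component of its image is $c_1u_1+c_2v_1+T_1w$, and pairing with $g$ gives $c_1=0$.

If $c_2=0$, then $w\in\mathbb Rg$, and $X_1g=e_1$ forces $w=0$. Otherwise scale so that $c_2=1$. Then
$$T_1w=-v_1,\qquad\langle v_1,w\rangle+\langle C_1f_2,f_2\rangle+\tau=0 .$$
The first equation determines $w$ modulo $g$. Since $v_1\perp g$, the second then determines $\tau$. This proves the claim, and Lemma 6 applies.

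*Suppose $W_1\ne0$.* For $i\ge2$, let $u_i',v_i'$ be the orthogonal projections of $u_i,v_i$ onto $W_1$. For $i,j\ge2$ we have $v_j-v_j'\in\mathbb Rg$ and $u_i\perp g$. Hence $\langle u_i',v_j'\rangle=\langle u_i,v_j\rangle$, which is symmetric in $i,j$. Lemma 4 provides a nonzero $w\in W_1$ and $(\xi,\eta)\ne(0,0)$ with
$$\xi\langle u_i,w\rangle+\eta\langle v_i,w\rangle=0\qquad(i\ge2).$$

If $\xi=0$, replace $v_i$ by $v_i+\epsilon u_i'$ for all $i\ge2$, with $\epsilon\neq0$ arbitrarily small. This preserves (2): every $T_j$ kills $u_i'$, we have $\langle u_1,u_i'\rangle=0$, and $\langle u_j,u_i'\rangle=\langle u_j',u_i'\rangle$ is symmetric in $i,j\ge2$. After the replacement, $\langle v_i,w\rangle=\epsilon\langle u_i,w\rangle$.

In either event we may assume that, for some $\lambda$, we have $\langle u_i,w\rangle=\lambda\langle v_i,w\rangle$ for all $i\ge2$. Set
$$e=\lambda e_1+e_2,\qquad w'=w+\lambda\langle v_1,w\rangle g .$$
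Then $X_iw'=\langle v_i,w\rangle e$ for every $i\ge1$. Also $w'\perp e$ and $\langle w',w'\rangle=\langle w,w\rangle\ne0$. Lemma 5 completes the proof. ∎

**Corollary 1.** Suppose the span of the matrices of a QCQP contains an invertible $A$ with $\nu(A)\le2$. Then arbitrarily small changes to those matrices make the program diagonalizable if and only if (C) holds, whatever the number of constraints.

## 4 The ASDC property of quadruples of index three

For quadruples, the configuration excluded in Theorem 1(a) causes no obstruction. We first treat its six-dimensional form, for any number of matrices. Let
$$A=\begin{pmatrix}0&I_3\\ I_3&0\end{pmatrix},\qquad A_i=\begin{pmatrix}C_i&0\\0&0\end{pmatrix},\qquad C_i\in\mathbb S^3.\tag{3}$$

**Lemma 8.** Suppose there is a nonzero $Q\in\mathbb S^3$, neither positive definite nor negative definite, with $\operatorname{tr}(QC_i)=0$ for all $i$. Then the set (3) is ASDC. Such a $Q$ exists whenever the $C_i$ span a space of dimension at most four.

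*Proof.* For the last statement, the annihilator of the $C_i$ has dimension at least two, so it contains a nonzero traceless matrix.

For the first statement, $Q$ is a limit of invertible indefinite matrices. Projecting the $C_i$ onto their annihilators, we may assume that $Q$ is invertible and indefinite. Congruence by $\operatorname{Diag}(P^\top,P^{-1})$ fixes $A$ and sends $C_i$ to $PC_iP^\top$. We may therefore take $Q=\operatorname{Diag}(1,1,-2)$. Set
$$v_s=\tfrac1{\sqrt3}\left(\sqrt2\cos\tfrac{\pi s}3,\ \sqrt2\sin\tfrac{\pi s}3,\ 1\right)^\top,\qquad s=1,\dots,6 .$$
These give six distinct points of the smooth conic $v^\top Qv=0$. The matrices $v_sv_s^\top$ therefore span the annihilator of $Q$, and we can write $C_i=\sum_s\mu_{is}v_sv_s^\top$.

Both $v_1,v_3,v_5$ and $v_2,v_4,v_6$ are orthonormal bases. Hence the linear forms $\ell_s(x,y)=v_s^\top x+(-1)^s\epsilon\,v_s^\top y$ satisfy
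$$\sum_s(-1)^s\ell_s^2=4\epsilon\,x^\top y .$$
For $\epsilon\ne0$ the right side is nondegenerate. So the $\ell_s$ are coordinates on $\mathbb R^6$, and $A$ is diagonal in them. The forms $\sum_s\mu_{is}\ell_s^2$ are diagonal in the same coordinates, and they tend to $x^\top C_ix$ as $\epsilon\to0$. ∎

**Theorem 2.** *Let $\{A,A_1,A_2,A_3\}\subseteq\mathbb S^n$ with $A$ invertible and $\nu(A)\le3$. This set is ASDC if and only if (C) holds.*

*Proof.* By Lemma 3, it suffices to split a nilpotent admissible triple on a space of index at most three. By Theorem 1, we may assume that its common kernel contains a three-dimensional totally isotropic subspace $K$. The space $K^\perp/K$ is definite, so the $X_i$ induce zero on it. After possibly negating the form, there is a basis in which
$$A=\begin{pmatrix}0&0&I_3\\0&I_b&0\\I_3&0&0\end{pmatrix},\qquad X_i=\begin{pmatrix}0&0&0\\B_i^\top&0&0\\C_i&B_i&0\end{pmatrix},\tag{4}$$
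with $C_i\in\mathbb S^3$ and $B_i\in\mathbb R^{3\times b}$. The product $X_iX_j$ has $B_iB_j^\top$ in its lower left block and zeros elsewhere. Commutativity therefore says that each $B_iB_j^\top$ is symmetric.

If $b=0$, apply Lemma 8. Let $b\ge1$, and for $w\in\mathbb R^b$ define the $3\times3$ matrix $\Phi(w)=(B_1w,B_2w,B_3w)$. If $\Phi(w)$ has rank at most one for some $w\ne0$, Lemma 5 applies. So we assume that
$$\operatorname{rank}\Phi(w)\ge2\qquad\text{for all }w\ne0.\tag{5}$$

**Step 1: $b\le5$.** By (5), $\Phi$ is injective. If $b\ge6$, its image is cut out by three linear equations. On a matrix $ex^\top$, these equations read $N(x)e=0$, where $N(x)$ is a $3\times3$ matrix linear in $x$. The odd function $\det N(x)$ vanishes at some $x\ne0$. The image of $\Phi$ then contains a rank-one matrix, contradicting (5).

**Step 2: the matrices $B_iB_j^\top$ span $\mathbb S^3$.** Define $M_r\in\mathbb R^{b\times3}$ by letting $w^\top M_r$ be the $r$th row of $\Phi(w)$. Then $(M_r^\top M_s)_{ij}=(B_iB_j^\top)_{rs}$, so every $M_r^\top M_s$ is symmetric. By (5), for $w\neq0$ the three vectors $M_r^\top w$ cannot satisfy two independent linear relations.

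It follows that $M_1\ne0$ for every choice of basis of $K$. Indeed, $M_1=0$ would give one relation, and Lemma 4 applied to $M_2,M_3$ would give a second.

Suppose a nonzero $Q\in\mathbb S^3$ annihilates all the $B_iB_j^\top$. Then $\sum_{r,s}Q_{rs}M_r^\top M_s=0$. If $Q$ is semidefinite, diagonalizing it gives $M_1=0$ in a suitable basis, which is impossible. So $Q$ is indefinite, and in a suitable basis
$$M_1^\top M_3=\kappa M_2^\top M_2,\qquad\kappa\in\{0,1\}.$$
The matrix $(M_1\ \ \kappa M_2)^\top(M_2\ \ M_3)$ is then symmetric. Apply Lemma 4, and choose a vector $w$ of the resulting basis with $M_1^\top w\ne0$. There is $(\xi,\eta)\ne(0,0)$ such that
$$\xi M_1^\top w+\eta M_2^\top w=0,\qquad\xi\kappa M_2^\top w+\eta M_3^\top w=0 .$$
Since $M_1^\top w\ne0$, we have $\eta\ne0$. The two relations are therefore independent, a contradiction.

By Step 2, $X$ is a polynomial in the triple obtained by setting every $C_i$ to zero. From now on we assume $C_i=0$.

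**Step 3: the perturbation.** Apply Lemma 4 to $B_1^\top,B_2^\top$, and use the resulting orthonormal basis $w_1,\dots,w_b$ in the middle block. We can write
$$B_1w_s=y_{1s}e_s,\qquad B_2w_s=y_{2s}e_s,\qquad B_3w_s=e_s'$$
with scalars $y_{is}$ and vectors $e_s,e_s'\in\mathbb R^3$. By (5), $e_s$ and $e_s'$ are independent and $(y_{1s},y_{2s})\ne(0,0)$.

Suppose $L\in\mathbb R^{3\times3}$ and scalars $\lambda_s,t_s$ satisfy
$$Le_s=\lambda_se_s-t_se_s'\qquad(s=1,\dots,b).\tag{6}$$
Set $L_1=L_2=0$ and $L_3=L$. Let $D_i=\operatorname{Diag}(t_sy_{is})_s$ for $i=1,2$, and let $D_3=\operatorname{Diag}(\lambda_s)_s$. The operators
$$Z_i=\operatorname{Diag}(L_i^\top,D_i,L_i)$$
are self-adjoint and commute. The operators $X_i+\epsilon Z_i$ commute provided that
$$B_iD_j-L_jB_i=B_jD_i-L_iB_j .$$
Evaluate this identity on $w_s$. For $(i,j)=(1,2)$, both sides equal $t_sy_{1s}y_{2s}e_s$. For $i\le2$ and $j=3$, it follows from (6) on multiplying by $y_{is}$.

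Since $X_i+\epsilon Z_i$ is block triangular, it has the eigenvalues of $\epsilon Z_i$. It remains to solve (6) so that $L$ has real eigenvalues and some $Z_i$ has two distinct eigenvalues.

If the $e_s$ do not span $\mathbb R^3$, let $L$ be a rank-one idempotent that kills all of them, and take $\lambda_s=t_s=0$.

Otherwise, reorder so that $e_1,e_2$ are independent. Require that they be eigenvectors of $L$, and that $Le_s\in\operatorname{span}(e_s,e_s')$ for $s\ge3$. These are $4+(b-2)\le7$ homogeneous linear conditions on nine entries, so there is a nonscalar solution $L$. It has two independent real eigenvectors, so all its eigenvalues are real.

If every $t_s$ is zero, then $L$ is diagonalizable and nonscalar, so $Z_3$ has distinct eigenvalues. If some $t_s\ne0$, then $Z_1$ or $Z_2$ has both the eigenvalue $0$ and an eigenvalue $t_sy_{is}\ne0$. In all cases $X$ is splittable. ∎

## 5 The ASDC property in dimension at most six

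In dimension six, exactly one obstruction beyond (C) occurs.

**Lemma 9.** If $\mathcal A\subseteq\mathbb S^n$ is ASDC, then $\dim\operatorname{span}\mathcal A\le n$. If equality holds, the span contains a matrix of rank one.

*Proof.* Approximate a basis of the span by SDC tuples. These tuples are eventually independent, and their spans converge to $\operatorname{span}\mathcal A$. Each lies in the $n$-dimensional space of all forms that are diagonal in some basis, which gives the inequality. In the case of equality, each approximating span is that whole space, so it contains a rank-one matrix of norm one. Any accumulation point of these matrices has rank one and lies in $\operatorname{span}\mathcal A$. ∎

**Theorem 3.** *Let $\mathcal A=\{A,A_1,\dots,A_k\}\subseteq\mathbb S^n$ with $A$ invertible. If $n\le5$, then $\mathcal A$ is ASDC if and only if (C) holds. If $n=6$, then $\mathcal A$ is ASDC if and only if (C) holds and either*

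- *$\dim\operatorname{span}\mathcal A\le5$, or*
- *$\dim\operatorname{span}\mathcal A=6$ and the span contains a matrix of rank one.*

*Proof.* For $n\le5$ the index is at most two, and Theorem 1 applies. For $n=6$, necessity follows from Lemma 9.

For sufficiency, we may assume that Theorem 1(a) fails. Then there is a single root space, and it contains a three-dimensional totally isotropic subspace of common eigenvectors. After a congruence and subtraction of multiples of $A$, the set has the form (3).

If the span has dimension at most five, Lemma 8 applies. If it has dimension six, the $C_i$ span the annihilator of some $Q\ne0$. Every element of $\operatorname{span}\mathcal A$ with a nonzero coefficient of $A$ is invertible. The rank-one element thus comes from some nonzero $vv^\top\in\operatorname{span}\{C_i\}$. Then $v^\top Qv=0$, so $Q$ is not definite, and Lemma 8 applies again. ∎

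**Corollary 2.** Let $C_1,\dots,C_5$ be a basis of the traceless matrices in $\mathbb S^3$. The sextuple (3) has index three and satisfies (C), but is not ASDC.

*Proof.* All products $X_iX_j$ vanish, so (C) holds. The span has dimension six. It contains no rank-one matrix, since a real symmetric matrix of rank one has nonzero trace. ∎

**Remark 1.** Over $\mathbb C$, the matrices $I_3$ and $\operatorname{Diag}(1,1,-2)$ are congruent. By Lemma 8, this sextuple is therefore obtained from an ASDC sextuple by a complex congruence and complex linear combinations. So it is a limit of tuples $(P^\top D_iP)_i$, with $P$ complex and each $D_i$ complex diagonal. A polynomial that vanishes on all real tuples of this form vanishes on the complex ones too. Consequently, (C) together with polynomial identities cannot characterize the ASDC property. In particular, the algebra dimension test used for septuples in [15] does not detect this example.

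## 6 Obstructions for four or more matrices

We now show that, without a bound on the index, (C) is insufficient for every $m\ge4$. Following [15], a set is *$d$-restricted SDC* ($d$-RSDC) if it consists of the leading $n\times n$ blocks of an SDC set in $\mathbb S^{n+d}$. We write $\mathcal A\oplus0_d$ for the set padded with $d$ zero rows and columns.

**Theorem 4.** *(i) In each of the following cases, there is a set of $m$ real symmetric matrices, with $A$ of inertia $(p,q)$, that satisfies (C) and is not ASDC:*
$$m\ge6,\ p\ge3,\ q\ge3;\qquad m\ge5,\ p\ge18,\ q\ge6;\qquad m\ge4,\ p\ge39,\ q\ge15 .$$

*(ii) For every $d\ge0$, there is a quadruple $\mathcal A\subseteq\mathbb S^{32(d+2)}$ satisfying (C) such that $\mathcal A\oplus0_d$ is not ASDC and $\mathcal A$ is not $d$-RSDC.*

*Proof.* In (i), it suffices to treat the smallest $m,p,q$ in each case. We can increase $m$ by adjoining elements of the span. We can increase $p$ and $q$ by adding an orthogonal summand on which every $X_i$ acts as a scalar that is not an eigenvalue of $X_1$. By Lemma 1, the enlarged set is still not ASDC. The first case is then Corollary 2.

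For the other claims we count dimensions. Recall that if $\mathcal S$ is a nonempty semialgebraic set, then $\dim\overline{\mathcal S}=\dim\mathcal S$ and $\dim(\overline{\mathcal S}\setminus\mathcal S)<\dim\mathcal S$ [1, Section 2.8].

Fix $1\le a\le b$ and put $n=2a+b$. Let $\mathcal F$ be the semialgebraic set of tuples $(A,A_1,\dots,A_k)$ with the following properties. The matrix $A$ has inertia $(a+b,a)$, and the $X_i$ commute. Moreover, there are scalars $\lambda_i$ and an $a$-dimensional totally isotropic subspace $K$ such that
$$(X_i-\lambda_iI)K=0,\qquad(X_i-\lambda_iI)K^\perp\subseteq K,\qquad\operatorname{range}(X_1-\lambda_1I)^2=K .$$
In a basis adapted to $A$ and $K$, the operators $X_i-\lambda_iI$ have the form (4), with $3$ replaced by $a$. The remaining conditions say that $\operatorname{rank}B_1=a$ and that each $B_iB_j^\top$ is symmetric. Thus every tuple in $\mathcal F$ satisfies (C). None is SDC, since $X_1$ is not diagonalizable.

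A tuple in $\mathcal F$ determines both the $\lambda_i$ and $K$, so the dimensions of the following choices add:

- The matrix $A$ contributes $\binom{n+1}2$.
- The subspace $K$ contributes $a(n-a)-\binom{a+1}2=ab+\binom a2$.
- The $\lambda_i$ and the $C_i$ contribute $k+k\binom{a+1}2$.
- The $B_i$ contribute at least $kab-\binom k2\binom a2$. Indeed, once $B_1,\dots,B_{j-1}$ are chosen, $B_j$ is subject to $(j-1)\binom a2$ homogeneous linear equations.

Hence $\dim\mathcal F\ge n(n+k)+\Delta(k,a,b)$, where
$$\Delta(k,a,b)=(k+1)ab+\left(1-\binom k2\right)\binom a2+k\binom{a+1}2+k-\binom n2-kn .$$

Let $\mathcal S_r$ be the set of $(k+1)$-tuples of the form $\left(\sum_{s=1}^r\mu_{is}\ell_s\ell_s^\top\right)_{i=0}^k$, with Euclidean unit vectors $\ell_s\in\mathbb R^n$. Counting parameters gives $\dim\mathcal S_r\le r(n+k)$. The SDC tuples form a semialgebraic subset of $\mathcal S_n$. So the tuples that are ASDC but not SDC form a set of dimension less than $n(n+k)$.

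Whenever $\Delta\ge0$, some tuple in $\mathcal F$ is therefore not ASDC. Part (i) follows from
$$\Delta(4,6,12)=373-372=1,\qquad\Delta(3,15,24)=1593-1593=0 .$$

For (ii), take $k=3$, $a=8(d+2)$ and $b=2a$, so that $n=32(d+2)$. If $\mathcal A\oplus0_d$ is ASDC or $\mathcal A$ is $d$-RSDC, then taking leading blocks shows that $\mathcal A\in\overline{\mathcal S_{n+d}}$. However,
$$\Delta(3,a,2a)=\tfrac12a^2-\tfrac{15}2a+3>\tfrac12a^2-\tfrac{61}8a-6=d(n+3).$$
Thus $\dim\mathcal F>(n+d)(n+3)\ge\dim\overline{\mathcal S_{n+d}}$, and some tuple in $\mathcal F$ lies outside $\overline{\mathcal S_{n+d}}$. ∎

**Remark 2.** Let $\nu_m$ be the smallest index of a set of $m$ real symmetric matrices that satisfies (C) and is not ASDC. Theorems 1, 2 and 4 give
$$4\le\nu_4\le15,\qquad3\le\nu_5\le6,\qquad\nu_m=3\quad(m\ge6).$$
We leave the exact values of $\nu_4$ and $\nu_5$ open.

## References

1. J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.
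2. A. P. Calderón. A note on biquadratic forms. *Linear Algebra Appl.* 7:175–177, 1973.
3. G. Casnati, J. Jelisiejew and R. Notari. Irreducibility of the Gorenstein loci of Hilbert schemes via ray families. *Algebra Number Theory* 9:1525–1570, 2015.
4. W. Ding, J. Li and S. Zhang. Projectively and weakly simultaneously diagonalizable matrices and their applications. arXiv:2205.13245.
5. R. M. Guralnick. A note on commuting pairs of matrices. *Linear Multilinear Algebra* 31:71–75, 1992.
6. J. Jelisiejew and K. Šivic. Components and singularities of Quot schemes and varieties of commuting matrices. *J. Reine Angew. Math.* 788:129–187, 2022.
7. P. Koiran. Orthogonal tensor decomposition and orbit closures from a linear algebraic perspective. arXiv:1905.05094.
8. B. Kraus, J. I. Cirac, S. Karnas and M. Lewenstein. Separability in $2\times N$ composite quantum systems. *Phys. Rev. A* 61:062302, 2000.
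9. P. Lancaster and L. Rodman. Canonical forms for Hermitian matrix pairs under strict equivalence and congruence. *SIAM Review* 47:407–443, 2005.
10. J. M. Landsberg and M. Michałek. Abelian tensors. arXiv:1504.03732.
11. M. Le Barbier Grünewald. The variety of reductions for a reductive symmetric pair. arXiv:1005.0746.
12. T. S. Motzkin and O. Taussky. Pairs of matrices with property L. II. *Trans. Amer. Math. Soc.* 80:387–401, 1955.
13. M. G. Neubauer and B. A. Sethuraman. Commuting pairs in the centralizers of 2-regular matrices. *J. Algebra* 214:174–181, 1999.
14. S. Pattanayak. Dimensions and maximal-dimensional components of higher commuting varieties of symmetric pairs. arXiv:2610.17737.
15. A. L. Wang and R. Jiang. New notions of simultaneous diagonalizability of quadratic forms with applications to QCQPs. arXiv:2101.12141.

## Appendix A. The Hermitian case

For Hermitian matrices, congruence means $A\mapsto P^*AP$ with $P$ complex and invertible, and spans are taken over $\mathbb R$. Wang and Jiang [15, Appendix C] proved that (C) is sufficient for nonsingular Hermitian triples, and gave a counterexample with five matrices. Lemmas 1 and 9 hold in this setting with the same proofs.

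**Theorem 5.** *Fix $m$ and $(p,q)$. Condition (C) implies the ASDC property for all sets of $m$ Hermitian matrices with $A$ of inertia $(p,q)$ if and only if $m\le3$ or $\min(p,q)\le1$.*

*Proof.* ($\Leftarrow$) The case $m\le3$ is in [15]. Suppose the index is at most one. By Lemma 1, we may assume that the $X_i$ are nilpotent and not all zero.

As in the proof of Lemma 7, there is an isotropic $g\ne0$ with $X_ig=0$ and $X_i(g^\perp)\subseteq\mathbb Cg$. Choose an isotropic $h$ with $\langle g,h\rangle=1$. The space $W=\{g,h\}^\perp$ is definite, and after negating the form if necessary we take it to be positive definite. Each $X_i$ is determined by
$$X_ih=u_i+c_ig,\qquad u_i\in W,\quad c_i\in\mathbb R .$$

Commutativity makes $\langle u_i,u_j\rangle=\langle X_ih,X_jh\rangle$ real. By Gram–Schmidt, $W$ therefore has an orthonormal basis in which every $u_i$ has real coordinates. Adjoin $h$ and $g$ to this basis. All the forms are now given by real symmetric matrices, and Theorem 1 shows that they are ASDC.

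($\Rightarrow$) As in the proof of Theorem 4, it is enough to give a counterexample with $m=4$ and $p=q=2$. Use (3) with $2\times2$ blocks and
$$C_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad C_2=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad C_3=\begin{pmatrix}0&-\mathrm i\\\mathrm i&0\end{pmatrix}.$$
All products $X_iX_j$ vanish, so (C) holds. The span has dimension $4=n$. A nonzero element of the span has rank four if its coefficient of $A$ is nonzero, and rank two otherwise. By Lemma 9, the set is not ASDC. ∎
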